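\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\sF}{{\mathscr F}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\numberwithin{equation}{section}

\begin{document}
\title{Difference--type prophet inequalities for constrained selection\\ with finite variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker observes $n$ independent rewards with known distributions and takes one of finitely many actions after each observation. The actions are tied together by an arbitrary deterministic constraint. We prove that the expected advantage of a prophet who sees all rewards in advance is at most $(2\kappa\sum_t\sigma_t^2)^{1/2}$. Here $\sigma_t^2$ is the variance of the $t$th reward (or a vector analogue of it), and $\kappa$ is the nondeterministic communication complexity of the constraint, averaged over all splits of the periods into two sets. The rewards need not be bounded or identically distributed, their means are unrestricted, and the constraint is met exactly. For allocation of resources with integer capacities $b_1,\ldots,b_d$ and $\sigma_t\le\sigma$, the minimax regret is $\sigma\{n\sum_j\ln(1+b_j)\}^{1/2}$ up to absolute constants, for all sufficiently large $n$. For selection of $k$ out of $n$ observations we also find the sharp constant. As $m=\min\{k,n-k\}\to\infty$, the minimax regret is asymptotic to $\frac{\gamma}{4}\sigma\sqrt{n\ln m}$, where $\gamma=1.3069\ldots$ is the constant in Davis' inequality for stopped Brownian motion. The logarithmic factor is absent when the observations are identically distributed.
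\end{abstract}

\section{Introduction}
Foresight is worth nothing when rewards are deterministic, however large they are and however complicated the constraints on the decisions may be. It is therefore natural to ask for bounds on the value of foresight that involve only the fluctuations of the rewards. Such a bound is known when a single observation is to be selected. This paper gives one for arbitrary constraints, and determines the asymptotically sharp constant in the basic problem of multiple choice. We begin with the model.

\paragraph{Sequential selection.}
Let $A_1,\ldots,A_n$ be finite sets of actions, and let $X_t=\{X_t(a),a\in A_t\}$, $t=1,\ldots,n$, be independent integrable random vectors with known joint distribution $F^{(n)}=\prod_tF_t$. The coordinates of each vector may be dependent. Let $g:A_1\times\cdots\times A_n\to[-\infty,\infty)$ be a deterministic function, not identically $-\infty$. The payoff of a sequence of actions $a=(a_1,\ldots,a_n)$ is
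\[
 \Pi(X,a):=g(a)+\sum_{t=1}^nX_t(a_t).
\]
We call $g$ the {\em constraint}. The value $-\infty$ marks infeasible sequences, and finite values may represent terminal rewards or penalties. A {\em sequential rule} is a random sequence of actions $\eta=(\eta_1,\ldots,\eta_n)$ in which $\eta_t$ depends only on $X_1,\ldots,X_t$ and on an external randomization independent of $X$. The optimal reward and the reward of the prophet are
\[
 V_n(g;F^{(n)}):=\sup_\eta\bE\,\Pi(X,\eta),\qquad M_n(g;F^{(n)}):=\bE\max_a\Pi(X,a),
\]
where the supremum is over sequential rules.

In an {\em accept--reject problem} we have $A_t=\{0,1\}$ and $X_t(0)=0$, and we identify $X_t$ with the real random variable $X_t(1)$. Selection of $k$ out of $n$ observations corresponds to the constraint $g_k$ that equals $0$ if $\sum_ta_t=k$ and $-\infty$ otherwise. Classical optimal stopping is the case $k=1$.

\paragraph{Prophet inequalities and minimax formulation.}
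The {\em regret} is $\cA_n(g;F^{(n)}):=M_n(g;F^{(n)})-V_n(g;F^{(n)})$. For $x\in\bR^{A_t}$ write $\osc(x):=\max_ax(a)-\min_ax(a)$, and put
\begin{equation}\label{eq:sigma}
 \sigma_t^2:=\inf_{\mu\in\bR^{A_t}}\bE\,[\osc(X_t-\mu)]^2 .
\end{equation}
In accept--reject problems $\sigma_t^2=\var(X_t)$. Let $\cF_\sigma$ be the family of all product distributions with $\sigma_t\le\sigma$ for every $t$. We study the minimax regret
\[
 \cA_n^*(g;\cF_\sigma):=\sup_{F^{(n)}\in\cF_\sigma}\cA_n(g;F^{(n)}).
\]
The family $\cF_\sigma$ places no restriction on the means. A single forced decision can therefore cost an arbitrarily large amount, and one cannot first meet the constraint approximately and then repair the violation at the end.

\paragraph{Prophet inequalities for a single choice.}
For $k=1$ and non--negative observations the optimal rule earns at least half of the prophet's reward \citep{KS}. For observations in $[0,1]$ its regret is at most $1/4$ \citep{HK}. The result closest to ours is that of \citet{KK}, who proved
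\begin{equation}\label{eq:KK}
 \cA_n^*(g_1;\cF_\sigma)\le\tfrac12\,\sigma\sqrt{n-1}
\end{equation}
and showed that the order $\sigma\sqrt n$ is attained.

Our starting point is the paper of \citet{GMZ}. For independent identically distributed (iid) observations, they express the reward of a single threshold rule and that of the prophet as linear functionals of the quantile function. This turns sharp prophet inequalities into zero--sum games, and allows them to compute constants numerically under a variance constraint. They also point out that sharp difference--type inequalities beyond bounded support are an open problem. Their game for distributions on $[0,1]$ has since been solved exactly by \citet{Kleiner}.

\paragraph{Prophet inequalities for multiple choices.}
For $k$ choices and non--negative observations, \citet{Alaei} obtained the ratio $1-(k+3)^{-1/2}$, and \citet{JMZ} found the best ratio relative to the fluid relaxation. Ratio--type inequalities for general downward--closed constraints are studied by \citet{Rubinstein} and \citet{Zhang}. These results bound the regret by a multiple of $M_n$, which is not controlled by the variances.

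The revenue management literature contains additive bounds of order $\sqrt n$, and smaller ones under regularity assumptions; see, e.g., \citet{GvR}, \citet{AG}, \citet{JLZ} and \citet{BKK}. Their constants depend on the range of the rewards or on other features of the distributions. On $\cF_\sigma$, selecting the $k$ largest means and applying the Cauchy--Schwarz inequality gives $\cA_n^*(g_k;\cF_\sigma)\le\sigma\sqrt{nk}$. We know of no earlier work that determines the dependence on $k$, or that extends \eqref{eq:KK} to general constraints with the correct dependence on capacities.

\paragraph{Main contributions.}
Our first result, Theorem~\ref{th:general}, states that for every constraint and all independent rewards with finite $\sigma_t$,
\[
 \cA_n(g;F^{(n)})\le\Big\{2\kappa(g)\sum_{t=1}^n\sigma_t^2\Big\}^{1/2}.
\]
The parameter $\kappa(g)$ measures how much two parties, each holding a random half of the actions, must be told in order to certify feasibility. No convexity, monotonicity or matroid structure is assumed, and a single action may use a large part of a resource. The proof constructs a sequential rule whose actions have exactly the same joint distribution as those of the prophet. Its key step is a decoupling inequality for directed information (Lemma~\ref{lem:decoupling}).

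Our second result, Theorem~\ref{th:sharp}, is the asymptotically sharp multiple choice counterpart of \eqref{eq:KK}:
\[
 \cA_n^*(g_k;\cF_\sigma)\sim\frac\gamma4\,\sigma\sqrt{n\ln m},\qquad m=\min\{k,n-k\}\to\infty,
\]
where $\gamma/4=0.3267\ldots$. In particular, when $k/n$ stays away from $0$ and $1$, the familiar rate $\sqrt n$ fails under a variance constraint. For iid observations a single threshold rule has regret at most $\sigma\sqrt n/2$. Thus the independent and iid problems, which have the same order of regret for one choice, separate for many choices.

Together the two theorems determine the minimax regret of resource allocation up to absolute constants, for every vector of integer capacities and all sufficiently large horizons (Corollary~\ref{cor:capacity}).

\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$, $S^c=[n]\setminus S$, and $a_S=(a_t,t\in S)$. Entropy $H$ and mutual information $I$ are in natural units. The quantile function of $F$ is $F^\leftarrow$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

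\paragraph{Organization.}
Section~\ref{sec:general} presents the inequality for general constraints. Section~\ref{sec:sharp} treats selection of $k$ out of $n$ observations and resource allocation. Section~\ref{sec:discussion} discusses the iid case, other moment conditions, and the origins of the methods. The main results are proved in Section~\ref{sec:proofs}.

\section{Prophet inequalities for general constraints}\label{sec:general}
For $S\subseteq[n]$ let $N_g(S)$ be the smallest $N$ for which there are functions $\alpha_j,\beta_j$ with values in $[-\infty,\infty)$ such that
\begin{equation}\label{eq:rank}
 g(a)=\max_{1\le j\le N}\big\{\alpha_j(a_S)+\beta_j(a_{S^c})\big\},\qquad\forall a.
\end{equation}
Define
\[
 \kappa(g):=2^{-n}\sum_{S\subseteq[n]}\ln N_g(S).
\]
The number $N_g(S)$ is known as the Barvinok rank of the matrix $g(a_S,a_{S^c})$ \citep{DSS}. If $g$ takes only the values $0$ and $-\infty$, it is the least number of product sets, with respect to the split $(S,S^c)$, whose union is the feasible set. Its logarithm is then the nondeterministic communication complexity of feasibility \citep{KN}.

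\begin{theorem}\label{th:general}{\rm\textbf{(General difference--type prophet inequality)}}
Let $X_1,\ldots,X_n$ be independent integrable reward vectors on finite action sets, with $\sigma_t<\infty$ for all $t$. Then for every constraint $g$,
\begin{equation}\label{eq:general}
 \cA_n(g;F^{(n)})\le\Big\{2\kappa(g)\sum_{t=1}^n\sigma_t^2\Big\}^{1/2}.
\end{equation}
\end{theorem}

Theorem~\ref{th:general} is deduced from a statement in which neither the constraint nor the optimality of the prophet plays a role.

\begin{theorem}\label{th:imitation}{\rm\textbf{(Sequential imitation of a prophet)}}
Let $X_1,\ldots,X_n$ be independent reward vectors, each taking finitely many values. Let $\eta=(\eta_1,\ldots,\eta_n)$ be a sequence of actions which is an arbitrary function of $(X_1,\ldots,X_n)$, and put
\[
 \bar H:=2^{-n}\sum_{S\subseteq[n]}H(\eta_S\mid X_S).
\]
Then there is a sequential rule $\tilde\eta$ with the same joint distribution as $\eta$ such that
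\[
 \bE\sum_{t=1}^nX_t(\eta_t)-\bE\sum_{t=1}^nX_t(\tilde\eta_t)\le\Big\{2\bar H\sum_{t=1}^n\sigma_t^2\Big\}^{1/2}.
\]
\end{theorem}

\begin{remark}
The right hand side of \eqref{eq:general} cannot be reduced by a constant factor larger than two. Let $A_t=[N]$, require $a_1=\cdots=a_n$, and let all $X_t(a)$ be independent Bernoulli$(1/2)$ variables. Then $\kappa(g)\le\ln N$, $\sigma_t\le1$ and $V_n\le(n+1)/2$. By the central limit theorem, $\cA_n/\sqrt n$ tends to one half of the expected maximum of $N$ independent standard normal variables. This limit is asymptotic to $(\frac12\ln N)^{1/2}$ as $N\to\infty$.
\end{remark}

\begin{remark}
It would not suffice to consider only the splits into past and future, which govern the size of the state space in dynamic programming. Suppose that $n$ is even and exactly one observation must be accepted from each pair $(X_{2i-1},X_{2i})$, where $X_{2i-1}=0$ and $X_{2i}=\pm1$ with equal probabilities. Then $N_g([t])\le2$ for every $t$, yet the regret is $n/4$. Here $\kappa(g)=\frac n4\ln2$, and \eqref{eq:general} gives the correct order.
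\end{remark}

The parameter $\kappa(g)$ is easy to bound when the actions interact through a sum.

\begin{corollary}\label{cor:additive}{\rm\textbf{(Constraints on total consumption)}}
Under the assumptions of Theorem~\ref{th:general}, let $g(a)=\Phi(\sum_tc_t(a_t))$, where $c_t:A_t\to\bZ^d$ and $\Phi:\bZ^d\to[-\infty,\infty)$ is arbitrary.
\begin{itemize}
\item[\rm(i)] If all coordinates of all $c_t(a)$ are bounded by $B$ in absolute value, then
\[
 \cA_n(g;F^{(n)})\le\Big\{2d\ln(2nB+1)\sum_{t=1}^n\sigma_t^2\Big\}^{1/2}.
\]
\item[\rm(ii)] If all $c_t(a)$ have non--negative coordinates, and $\Phi(z)=-\infty$ unless $z_j\le b_j$ for all $j$, then
\[
 \cA_n(g;F^{(n)})\le\Big\{2\sum_{j=1}^d\ln(1+b_j)\sum_{t=1}^n\sigma_t^2\Big\}^{1/2}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Let $z$ range over the values of $\sum_{t\in S}c_t(a_t)$ at feasible $a$. Put $\alpha_z(a_S)=0$ if $\sum_{t\in S}c_t(a_t)=z$ and $\alpha_z(a_S)=-\infty$ otherwise, and put $\beta_z(a_{S^c})=\Phi(z+\sum_{t\notin S}c_t(a_t))$. This gives \eqref{eq:rank}. The number of values of $z$ is at most $(2nB+1)^d$ in case (i), and at most $\prod_j(1+b_j)$ in case (ii).
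\end{proof}

Part (i) covers equality, covering and parity constraints, as well as non--convex production costs. Part (ii) covers the {\em resource allocation problem} with capacities $b=(b_1,\ldots,b_d)$. There an action is a bundle $a_t\in\prod_j\{0,\ldots,b_j\}$, the vector $X_t$ is an arbitrary random valuation of bundles, and the constraint $g^b$ equals $0$ if $\sum_ta_t\le b$ and $-\infty$ otherwise.

\begin{remark}
Random integer sizes, observed before the decision, are included in this model. If request $t$ offers a reward $Y_t\ge0$ for a random bundle $Z_t$, take $X_t(a)=Y_t\one(Z_t\le a)$. The choice $\mu=0$ in \eqref{eq:sigma} gives $\sigma_t^2\le\bE Y_t^2$.
\end{remark}

\section{Sharp constants for multiple choice}\label{sec:sharp}
Define
\[
 D(y):=e^{-y^2/2}\int_0^ye^{u^2/2}\rd u,\qquad\text{so that}\qquad D'(y)=1-yD(y).
\]
The function $e^{y^2/2}D'(y)$ equals $1$ at the origin and has derivative $-\int_0^ye^{u^2/2}\rd u$. Hence $D'$ has a unique positive zero $\gamma=1.3069\ldots$, and
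\begin{equation}\label{eq:gamma}
 \gamma D(\gamma)=1,\qquad D'\ge0\ \text{ on }[-\gamma,\gamma].
\end{equation}
This number is the best constant in the inequality $\bE|B_\tau|\le\gamma\,\bE\sqrt\tau$ for stopping times of Brownian motion \citep{Davis}. It also governs anytime prediction with two experts \citep{HLPR}.

\begin{theorem}\label{th:sharp}{\rm\textbf{(Selection of $k$ out of $n$ observations)}}
There is an absolute constant $C$ such that the following holds for all $1\le k\le n-1$, with $m=\min\{k,n-k\}$.
\begin{itemize}
\item[\rm(i)] For independent real random variables with finite variances,
\[
 \cA_n(g_k;F^{(n)})\le\Big\{\Big(\frac{\gamma^2}{16}\ln m+C\Big)\sum_{t=1}^n\var(X_t)\Big\}^{1/2}.
\]
\item[\rm(ii)] For every $\sigma>0$ there is $F^{(n)}\in\cF_\sigma$, with non--negative observations that take at most two values each, such that
\[
 \cA_n^2(g_k;F^{(n)})\ge\Big(\frac{\gamma^2}{16}\ln\min\Big\{m,\frac n{\ln n}\Big\}-C\Big)\,n\sigma^2 .
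\]
\end{itemize}
Consequently, uniformly in $n\ge2m$,
\begin{equation}\label{eq:asymp}
 \lim_{m\to\infty}\frac{\cA_n^*(g_k;\cF_\sigma)}{\sigma\sqrt{n\ln m}}=\frac\gamma4 .
\end{equation}
\end{theorem}

Relation \eqref{eq:asymp} follows from (i) and (ii) because $n/\ln n\ge m/\ln m$ for $m\ge3$. When $m\le n/\ln n$, the theorem determines $[\cA_n^*(g_k;\cF_\sigma)]^2/(n\sigma^2)$ up to an additive absolute constant. For non--negative observations it makes no difference whether exactly $k$ or at most $k$ choices are allowed.

As in \citet{GMZ}, the upper bound rests on the linearity of rewards in the quantile function. By randomizing at atoms we may assume that $X_t=F_t^\leftarrow(U_t)$, where the $U_t$ are independent, uniform on $(0,1)$, and observed together with $X_t$. Put
\[
 \Gamma_t(p):=\int_{1-p}^1\big[F_t^\leftarrow(y)-\bE X_t\big]\rd y={\rm cov}\big(X_t,\one(U_t>1-p)\big),\qquad0\le p\le1.
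\]
This function is concave, vanishes at $0$ and $1$, and satisfies
\begin{equation}\label{eq:CS}
 0\le\Gamma_t(p)\le\sigma_t\sqrt{p(1-p)}.
\end{equation}
Suppose that a rule accepts $X_t$ if and only if $U_t>1-\pi_t$, where $\pi_t\in[0,1]$ is determined before time $t$. Its expected reward is
\begin{equation}\label{eq:reward}
 \sum_{t=1}^n\big[\bE\pi_t\,\bE X_t+\bE\Gamma_t(\pi_t)\big].
\end{equation}
Let $q_t$ be the probability that the prophet accepts $X_t$, so that $\sum_tq_t=k$. Among events of probability $q_t$, the event $\{U_t>1-q_t\}$ carries the largest integral of $X_t$. Therefore
\begin{equation}\label{eq:prophet}
 M_n(g_k;F^{(n)})\le\sum_{t=1}^n\big[q_t\,\bE X_t+\Gamma_t(q_t)\big].
\end{equation}
The task is to keep $\pi_t$ as close as possible to $q_t$ while spending the budget exactly. It involves the distributions only through $q_1,\ldots,q_n$, and is carried out in Lemma~\ref{lem:budget}.

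Theorem~\ref{th:sharp} implies that Corollary~\ref{cor:additive}(ii) has the correct order for every vector of capacities.

\begin{corollary}\label{cor:capacity}{\rm\textbf{(Minimax regret of resource allocation)}}
There is an absolute constant $c>0$ with the following property. Let $b_1,\ldots,b_d$ be positive integers and $\Lambda:=\sum_j\ln(1+b_j)$. Then for all $n\ge n_0(b)$,
\[
 c\,\sigma\sqrt{n\Lambda}\;\le\;\cA_n^*(g^b;\cF_\sigma)\;\le\;\sigma\sqrt{2n\Lambda}.
\]
The upper bound holds for every $n$.
\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{cor:additive}(ii). For the lower bound we first show that for each $k\ge1$ and $n\ge n_0(k)$ there are non--negative observations with variances at most $\sigma^2$ and
\begin{equation}\label{eq:allk}
 \cA_n(g_k;F^{(n)})\ge c\,\sigma\sqrt{n\ln(1+k)}.
\end{equation}
If $k$ exceeds a suitable absolute constant, this follows from Theorem~\ref{th:sharp}(ii). For the remaining $k$, take $k-1$ observations equal to $2$, then one equal to $1$, and then $n-k$ observations equal to $2$ with probability $1-2^{-1/(n-k)}$ and to $0$ otherwise. It is optimal to accept the first $k-1$ observations, since they have the largest possible value. The last choice earns $1$ for the decision maker and $3/2$ for the prophet. The variances are at most $4\ln2/(n-k)$, so rescaling gives \eqref{eq:allk}.

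Now form $d$ disjoint blocks of periods, of lengths $n_j=\lfloor n\ln(1+b_j)/\Lambda\rfloor$, and give the remaining periods zero rewards. In block $j$, let $X_t(a)$ equal $Y_t$ if the bundle $a$ contains a unit of resource $j$, and $0$ otherwise. Here the $Y_t$ are the observations in \eqref{eq:allk} with $(n,k)=(n_j,b_j)$. Both $M_n$ and $V_n$ split into sums over the blocks. For large $n$ the regret is therefore at least $c\sigma\sum_j\sqrt{n_j\ln(1+b_j)}\ge c\sigma\sqrt{n\Lambda/2}$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We first show that the logarithm in Theorem~\ref{th:sharp} disappears for iid observations, and also under a moment condition of any order $p>1$ other than two. We then relate the proofs to earlier methods.

\subsection{Identically distributed observations}
The next statement uses a standard fluid argument of the kind found in \citet{GvR}.

\begin{proposition}\label{prop:iid}{\rm\textbf{(Single threshold rules)}}
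Let $X_1,\ldots,X_n$ be iid with variance $\sigma^2$, and let $1\le k\le n-1$. Consider the rule that accepts $X_t$ if and only if $U_t>1-k/n$, until $k$ observations have been accepted or $n-k$ rejected; its remaining decisions are forced. The regret of this rule is at most $\sigma\sqrt n/2$.
\end{proposition}
\begin{proof}
Put $q=k/n$, $v=q(1-q)$ and $Z=\sum_t\one(U_t>1-q)$. If the prophet breaks ties symmetrically then $q_t=q$. We have $\pi_t\in\{0,q,1\}$ and $\sum_t\bE\pi_t=k$. By \eqref{eq:reward} and \eqref{eq:prophet}, the regret is at most $\Gamma_1(q)$ times the expected number of forced decisions. Exactly $(Z-k)_+$ forced rejections have $U_t>1-q$, and exactly $(k-Z)_+$ forced acceptances have $U_t\le1-q$. Since $U_t$ is independent of the past, the expected number of forced decisions is
\[
 \frac{\bE(Z-k)_+}{q}+\frac{\bE(k-Z)_+}{1-q}=\frac{\bE|Z-k|}{2v}\le\frac12\sqrt{n/v}.
\]
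Now apply \eqref{eq:CS}.
\end{proof}

\subsection{Other moment conditions}
Suppose that the observations are independent and $\bE|X_t-\bE X_t|^p\le1$, where $1<p<\infty$. Let $p'=p/(p-1)$. H\"older's inequality gives $\Gamma_t(q_t)\le[2q_t(1-q_t)]^{1/p'}$. Insert this in \eqref{eq:master} below, and use Lemma~\ref{lem:budget} and H\"older's inequality once more. The result is
\[
 \cA_n(g_k;F^{(n)})\le C\,n^{1/p}\Big\{\int_0^m(1+T)^{-p'/2}\rd T\Big\}^{1/p'}.
\]
Up to a constant depending on $p$, this is at most $n^{1/p}$ for $p<2$, and at most $n^{1/p}m^{1/2-1/p}\le\sqrt n$ for $p>2$. At $p=2$ all scales of $T$ contribute equally. The distributions in Theorem~\ref{th:sharp}(ii) exploit all these scales at once.

\subsection{Relation to earlier methods}
The coordinatewise coupling in Theorem~\ref{th:imitation} follows \citet{Marton}. Causal couplings were combined with entropy bounds by \citet{BBLZ}, and used to bound the value of additional information by \citet{ABZ}. \citet{RZ} bound the gain from a data--dependent choice by mutual information. In our problem that approach charges for the whole entropy of the prophet's decisions, which may be of order $n$. The rule in Theorem~\ref{th:imitation} pays only for the directed information \citep{Massey} from past decisions to future observations. Lemma~\ref{lem:decoupling}, which bounds this quantity, appears to be new. Conditioning on a random set of coordinates is familiar from correlation rounding \citep{RT}.

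The construction in Lemma~\ref{lem:budget} is the systematic sampling of \citet{Madow} with a random tilt. The density of the tilt and the potential in the lower bound both come from one singular control problem. In that problem a Brownian motion is steered to zero, and the cost per unit of displacement is $T^{-1/2}$ when time $T$ remains. The proofs themselves are in discrete time.

Our results do not determine the best constant in \eqref{eq:general}, or the sharp constant for a fixed number of choices. We also do not claim that $\kappa(g)$ gives the order of the regret for every individual constraint.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:imitation}}
Write $W_t:=(X_t,\eta_t)$ and $I_t:=I(X_t;W_{[t-1]})$.

\smallskip\noindent
$1^0$. We begin with the decoupling inequality.

\begin{lemma}\label{lem:decoupling}
Under the assumptions of Theorem~\ref{th:imitation}, $\ \sum_{t=1}^nI_t\le4\bar H$.
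\end{lemma}
\begin{proof}
By independence,
\[
 \Psi(S):=H(\eta_S\mid X_S)=H(W_S)-\sum_{t\in S}H(X_t).
\]
We have $\Psi(\emptyset)=0$, and $\Psi([n])=0$ because $\eta$ is a function of $X$. For $t\notin S$ put
\[
 u_t(S):=H(\eta_t\mid X_t,W_S),\qquad w_t(S):=I(X_t;W_S).
\]
Then $u_t$ is non--increasing in $S$, $w_t$ is non--decreasing in $S$, and
\begin{equation}\label{eq:increment}
 \Psi(S\cup\{t\})-\Psi(S)=H(W_t\mid W_S)-H(X_t)=u_t(S)-w_t(S).
\end{equation}
Independence and the subadditivity of conditional entropy give
\begin{equation}\label{eq:super}
 \sum_{t\notin S}w_t(S)\le I(X_{S^c};W_S)=I(X_{S^c};\eta_S\mid X_S)\le\Psi(S).
\end{equation}

Fix $S$ and let $S_t:=S\cup[t-1]$. Add the elements of $S^c$ to $S$ in increasing order and sum \eqref{eq:increment}. Since $\Psi([n])=0$, we obtain
\[
 \sum_{t\notin S}w_t(S_t)=\Psi(S)+\sum_{t\notin S}u_t(S_t).
\]
By monotonicity, $I_t\le w_t(S_t)$ and $u_t(S_t)\le u_t(S)$. Using \eqref{eq:increment} and \eqref{eq:super} again, we get
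\begin{equation}\label{eq:fixedS}
 \sum_{t\notin S}I_t\le\Psi(S)+\sum_{t\notin S}u_t(S)\le2\Psi(S)+\sum_{t\notin S}\big[\Psi(S\cup\{t\})-\Psi(S)\big].
\end{equation}

Now let $S$ contain each index independently with probability $p\in[0,1)$, and put $G(p):=\bE\Psi(S)$. Differentiating this polynomial shows that the last sum in \eqref{eq:fixedS} has expectation $(1-p)G'(p)$. With $J:=\sum_tI_t$, it follows that $(1-p)J\le2G(p)+(1-p)G'(p)$. Equivalently,
\[
 \frac{\rm d}{{\rm d}p}\,\frac{G(p)}{(1-p)^2}\ge\frac J{(1-p)^2}.
\]
Since $G(0)=0$, integration gives $G(p)\ge p(1-p)J$. Finally, $G(1/2)=\bar H$.
\end{proof}

The constant $4$ is attained when the $X_t$ are fair bits, $\eta_t=X_{t+1}$ for $t<n$, and $\eta_n$ is constant.

\smallskip\noindent
$2^0$. The rule generates a fictitious history $\tilde W_t=(\tilde X_t,\tilde\eta_t)$, $t=1,\ldots,n$, and plays the actions $\tilde\eta_t$. Fix $t$. Let $P(x,z)$ be the joint probability function of $(X_t,W_{[t-1]})$, and write $P(x)$, $P(z)$, $P(x|z)$ and $P(z|x)$ for its marginals and conditionals.

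Suppose that $\tilde W_{[t-1]}$ has been generated from the past, has the law of $W_{[t-1]}$, and equals $z$. The new observation $X_t$ is independent of the past, so it has the law $P(x)$. After observing it, the rule draws $\tilde X_t$ so that $(X_t,\tilde X_t)$ is a maximal coupling of the laws $P(x)$ and $P(x|z)$. That is, given $z$, the event $\{X_t=\tilde X_t=x\}$ has probability $\min\{P(x),P(x|z)\}$. The rule then draws $\tilde\eta_t$ from the conditional law of $\eta_t$ given $(X_t,W_{[t-1]})$, evaluated at $(\tilde X_t,z)$.

By induction $\tilde W_{[n]}$ has the law of $W_{[n]}$. Thus $\tilde\eta$ is a sequential rule with the law of $\eta$, and $\bE\tilde X_t(\tilde\eta_t)=\bE X_t(\eta_t)$.

\smallskip\noindent
$3^0$. Fix $\mu\in\bR^{A_t}$ and put $\varrho(x):=\osc(x-\mu)$. Write
\[
 x(a)=\mu(a)+\theta(x)+x^\circ(a),
\]
where $\theta(x)$ is the average of the largest and smallest coordinates of $x-\mu$. Then $|x^\circ(a)|\le\varrho(x)/2$. Since $X_t$ and $\tilde X_t$ have the same law, $\bE\theta(X_t)=\bE\theta(\tilde X_t)$. Hence
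\begin{align*}
 \bE\big[\tilde X_t(\tilde\eta_t)-X_t(\tilde\eta_t)\big]
 &=\bE\big[\tilde X^\circ_t(\tilde\eta_t)-X^\circ_t(\tilde\eta_t)\big]
 \le\tfrac12\,\bE\big[\{\varrho(X_t)+\varrho(\tilde X_t)\}\one(X_t\ne\tilde X_t)\big]\\
 &=\tfrac12\sum_{x,z}\varrho(x)\,\big|P(x,z)-P(x)P(z)\big|
 =\sum_xP(x)\varrho(x)\cdot\tfrac12\sum_z\big|P(z|x)-P(z)\big|.
\end{align*}
By Pinsker's inequality, $\frac12\sum_z|P(z|x)-P(z)|\le\sqrt{{\rm KL}_x/2}$, where ${\rm KL}_x:=\sum_zP(z|x)\ln[P(z|x)/P(z)]$. Moreover $\sum_xP(x){\rm KL}_x=I_t$. Applying the Cauchy--Schwarz inequality and taking the infimum over $\mu$, we obtain
\[
 \bE X_t(\eta_t)-\bE X_t(\tilde\eta_t)\le\sigma_t\sqrt{I_t/2}.
\]
The sum over $t$ is at most $(\sum_t\sigma_t^2)^{1/2}(\frac12\sum_tI_t)^{1/2}$, and Lemma~\ref{lem:decoupling} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:general}}
Assume first that each $X_t$ takes finitely many values. Order each $A_t$ linearly, and let $\eta$ be the lexicographically smallest maximizer of $\Pi(X,\cdot)$. Fix $S$ and a representation \eqref{eq:rank} with $N=N_g(S)$. Let $j$ be the smallest index such that $g(\eta)=\alpha_j(\eta_S)+\beta_j(\eta_{S^c})$; it is a random variable with at most $N$ values.

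We claim that $\eta_S$ is the lexicographically smallest maximizer of
\[
 a_S\mapsto\alpha_j(a_S)+\sum_{t\in S}X_t(a_t).
\]
If some $a_S$ had a larger value, then by \eqref{eq:rank} the sequence $(a_S,\eta_{S^c})$ would have a larger payoff than $\eta$. If $a_S$ had the same value and preceded $\eta_S$, then $(a_S,\eta_{S^c})$ would be a maximizer preceding $\eta$. Both are impossible, which proves the claim.

Thus $\eta_S$ is a function of $(X_S,j)$, and $H(\eta_S\mid X_S)\le\ln N_g(S)$. It follows that $\bar H\le\kappa(g)$. The rule $\tilde\eta$ of Theorem~\ref{th:imitation} has the law of $\eta$. It is therefore feasible almost surely, and $\bE g(\tilde\eta)=\bE g(\eta)$. This proves \eqref{eq:general} in the finite case.

In general, let $X_t^{(i)}$ be the conditional expectation of $X_t$ with respect to the $i$th member of an increasing sequence of finite $\sigma$--fields that generates $\sigma(X_t)$. For each $i$ these vectors are independent. By Jensen's inequality their parameters \eqref{eq:sigma} do not exceed $\sigma_t^2$. A sequential rule for $X^{(i)}$ is also a sequential rule for $X$. Its expected payoffs in the two problems differ by at most $\sum_t\bE\|X_t-X_t^{(i)}\|_\infty$, and so do the rewards of the two prophets. This sum tends to zero by martingale convergence, and \eqref{eq:general} follows. \qed

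\subsection{Proof of Theorem~\ref{th:sharp}}

\paragraph{Proof of statement (i).}
$1^0$. For $q_1,\ldots,q_n\in[0,1]$ put
\[
 v_t:=q_t(1-q_t),\qquad r_t:=\sum_{i>t}q_i,\qquad T_t:=\sum_{i>t}v_i .
\]
We use the kernel $K(u,p):=\min\{u,p\}-up$ on $[0,1]^2$. It is non--negative and $1$--Lipschitz in $p$, and $\int_0^1K(u,p)\rd u=p(1-p)/2$. The next lemma constructs the distribution of the remaining budget.

\begin{lemma}\label{lem:budget}
There are integer--valued random variables $R_0,\ldots,R_n$ such that $R_n=0$, $R_{t-1}-R_t\in\{0,1\}$, $\bE R_t=r_t$, and the conditional probabilities $\pi_t:=\bE[R_{t-1}-R_t\mid R_{t-1}]$ satisfy
\begin{equation}\label{eq:et}
 e_t:=\tfrac12\,\bE|\pi_t-q_t|\le v_t\Big[\frac{\gamma}{4\sqrt{1+T_{t-1}}}+\frac C{1+T_{t-1}}\Big],\qquad t=1,\ldots,n.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:gamma},
\[
 \rho(y):=\frac\gamma2\,e^{(y^2-\gamma^2)/2}\,\one(-\gamma\le y<\gamma)
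\]
is a probability density with mean zero. Let $Y$ have density $\rho$, and let $U$ be uniform on $[0,1)$ and independent of $Y$. Define
\[
 s_t:=\sqrt{1+T_t}-1,\qquad R_t:=\lfloor r_t+s_tY+U\rfloor .
\]
Then $R_n=0$ and $\bE R_t=r_t$. The difference $\delta_t:=s_{t-1}-s_t$ lies in $[0,v_t/2]$. Since $\gamma<2$ and $v_t\le\min\{q_t,1-q_t\}$, we have $q_t+\delta_tY\in[0,1]$. Hence $R_{t-1}-R_t\in\{0,1\}$.

Fix $t$, and write $q,v,\delta,e$ for $q_t,v_t,\delta_t,e_t$, and $s,r,R$ for $s_{t-1},r_{t-1},R_{t-1}$. Since $\pi_t\in[0,1]$ has mean $q$, we always have $e=\bE(\pi_t-q)_+\le v$. This proves \eqref{eq:et} when $s\le1$, so assume $s>1$. From $\delta=v/(2s+2-\delta)$ we get
\begin{equation}\label{eq:delta}
 0\le\frac v{2s}-\delta\le\frac v{2s^2}.
\end{equation}

Let $L:=r+sY$, and let $f(\ell)=s^{-1}\rho((\ell-r)/s)$ be its density. Let $y(\ell)$ be $(\ell-r)/s$ truncated to $[-\gamma,\gamma]$, and put
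\[
 p(\ell):=q+\delta y(\ell),\qquad\psi(\ell):=y(\ell)f(\ell).
\]
Both $f$ and $\psi$ have total variation at most $C/s$. With $\ell_\pm:=r\pm\gamma s$, the identity $\rho'=y\rho$ on $(-\gamma,\gamma)$ gives
\begin{equation}\label{eq:df}
 f(\ell+1)-f(\ell)=\frac1s\int_\ell^{\ell+1}\psi
 +\frac\gamma{2s}\big[\one(\ell<\ell_-\le\ell+1)-\one(\ell<\ell_+\le\ell+1)\big].
\end{equation}

Put $\zeta:=R_{t-1}-R_t$ and $\Delta_j:=\bE[(\zeta-q)\one(R=j)]$, so that $2e=\sum_{j\in\bZ}|\Delta_j|$. The event $\{R=j,\zeta=1\}$ is the event $\{j\le L+U<j+p(L)\}$. Condition on $L=\ell$. Then $\bP\{R=j\}=(1-|\ell-j|)_+$, and for $u\in[0,1)$,
\[
 \bE\big[(\zeta-p(\ell))\one(R=j)\mid L=\ell\big]=
 \begin{cases}
 \min\{u,p(\ell)\}-u\,p(\ell)=K(u,p(\ell)),&\ell=j-1+u,\\
 (p(\ell)-u)_+-(1-u)p(\ell)=-K(u,p(\ell)),&\ell=j+u.
 \end{cases}
\]
Writing $\ell_u:=j-1+u$, we obtain
\[
 \Delta_j=\int_0^1\big[f(\ell_u)K(u,p(\ell_u))-f(\ell_u+1)K(u,p(\ell_u+1))\big]\rd u
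 +\delta\int\psi(\ell)(1-|\ell-j|)_+\rd\ell .
\]
The function $p$ is $(\delta/s)$--Lipschitz and $|p-q|\le\gamma\delta$. So the first integrand differs from $[f(\ell_u)-f(\ell_u+1)]K(u,q)$ by at most
\[
 \gamma\delta\,|f(\ell_u)-f(\ell_u+1)|+\frac\delta s\,f(\ell_u+1).
\]
After integration in $u$ and summation in $j$, this error is at most $C\delta/s$. Together with \eqref{eq:delta} and $\int|\psi|\le\gamma$, this yields
\[
 \Delta_j=-\int_0^1\big[f(\ell_u+1)-f(\ell_u)\big]K(u,q)\rd u+\frac v{2s}\int\psi(\ell)(1-|\ell-j|)_+\rd\ell+\epsilon_j,
 \qquad\sum_j|\epsilon_j|\le\frac{Cv}{s^2}.
\]

Now substitute \eqref{eq:df}. For each $u$, each of the points $\ell_\pm$ lies in $(\ell_u,\ell_u+1]$ for exactly one $j$. The two indicators therefore contribute at most
\[
 2\cdot\frac\gamma{2s}\int_0^1K(u,q)\rd u=\frac{\gamma v}{2s}
\]
to $\sum_j|\Delta_j|$. The terms containing $\psi$ add up to
\[
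 \frac v{2s}\Big[\int\psi(\ell)(1-|\ell-j|)_+\rd\ell-\int_0^1\frac{2K(u,q)}v\int_{\ell_u}^{\ell_u+1}\psi(\ell)\rd\ell\rd u\Big]
\]
if $v>0$, and vanish if $v=0$. The bracket is a difference of two averages of $\psi$ over $[j-1,j+1]$, so it is bounded by the variation of $\psi$ on that interval. These terms contribute at most $Cv/s^2$ in total. Hence $e\le\gamma v/(4s)+Cv/s^2$. Since $s>1$ and $s+1=\sqrt{1+T_{t-1}}$, this implies \eqref{eq:et}.
\end{proof}

\noindent
$2^0$. Apply the lemma to the acceptance probabilities $q_t$ of the prophet. Write $\pi_t(j):=\bP\{R_t=j-1\mid R_{t-1}=j\}$. Consider the following rule with a random initial budget $\tilde R_0$, which has the law of $R_0$ and is independent of the observations. At time $t$ it accepts $X_t$ if $U_t>1-\pi_t(\tilde R_{t-1})$, and in that case it reduces the budget by one.

By induction the remaining budget $\tilde R_t$ has the law of $R_t$. In particular $\tilde R_n=0$, so exactly $\tilde R_0\in\{0,\ldots,n\}$ observations are accepted. Write $V(j):=V_n(g_j;F^{(n)})$. By \eqref{eq:reward},
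\[
 \sum_{t=1}^n\big[q_t\bE X_t+\bE\Gamma_t(\pi_t)\big]\le\bE V(\tilde R_0).
\]

The function $V$ is concave on $\{0,\ldots,n\}$. This standard fact follows by backward induction from the recursion
\[
 V^{(t)}(j)=\bE\max\big\{V^{(t+1)}(j),\,X_t+V^{(t+1)}(j-1)\big\},
\]
in which infeasible budgets have value $-\infty$. Indeed, the maximum is the supremal convolution of two concave sequences, and is therefore concave. Since $\bE\tilde R_0=r_0=k$, Jensen's inequality gives $\bE V(\tilde R_0)\le V(k)$. In view of \eqref{eq:prophet},
\[
 \cA_n(g_k;F^{(n)})\le\sum_{t=1}^n\big[\Gamma_t(q_t)-\bE\Gamma_t(\pi_t)\big].
\]

\noindent
$3^0$. If $v_t=0$ then $\pi_t=q_t$ almost surely, and the $t$th term vanishes. Otherwise the concave function $\Gamma_t$ lies above its linear interpolation at $0$, $q_t$ and $1$. That is, $\Gamma_t(p)\ge\Gamma_t(q_t)K(p,q_t)/v_t$. Also $\bE K(\pi_t,q_t)=\bE\min\{\pi_t,q_t\}-q_t^2=v_t-e_t$. Thus
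\begin{equation}\label{eq:master}
 \cA_n(g_k;F^{(n)})\le\sum_{t:\,v_t>0}\Gamma_t(q_t)\,\frac{e_t}{v_t}.
\end{equation}
So far only integrability of the observations has been used. By \eqref{eq:CS} and the Cauchy--Schwarz inequality, the right hand side is at most $(\sum_t\sigma_t^2)^{1/2}(\sum_{t:v_t>0}e_t^2/v_t)^{1/2}$. Since $v_t=T_{t-1}-T_t$, inequality \eqref{eq:et} gives
\[
 \sum_{t:\,v_t>0}\frac{e_t^2}{v_t}\le\int_0^{T_0}\Big[\frac{\gamma^2}{16(1+T)}+\frac C{(1+T)^{3/2}}\Big]\rd T
 \le\frac{\gamma^2}{16}\ln(1+T_0)+C.
\]
Finally, $T_0\le\min\{\sum_tq_t,\sum_t(1-q_t)\}=m$. This proves statement (i).

\paragraph{Proof of statement (ii).}
$1^0$. Put $m':=\min\{m,n/\ln n\}$. By enlarging $C$ we may assume that $m'\ge40$. Let
\[
 \nu:=\lfloor m'/20\rfloor,\qquad n':=n-2\nu,\qquad h:=\nu^{1/n'}-1 .
\]
Then $\nu\ge2$ and $n'\ge n/2$. The number $x:=(\ln\nu)/n'$ satisfies $\nu x\le1/10$, and $h=e^x-1\le x(1+x)$. Hence
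\begin{equation}\label{eq:h}
 h\nu\le\tfrac15,\qquad nh\le\Big(1+\frac{2\nu}{n'}\Big)(1+x)\ln\nu\le\ln\nu+1 .
\end{equation}
Define $\omega_t:=(1+h)^{-(n'-t)/2}\in[\nu^{-1/2},1]$ for $0\le t\le n'$, and $v_t:=h/\omega_t^2$ for $1\le t\le n'$. Then $v_t\le1/5$ and $\sum_tv_t=\nu-1$.

Let $q_t$ be one of the two roots of $q(1-q)=v_t$. If all the smaller roots are chosen, then $\sum_tq_t\le2\nu\le k-\nu$. If all the larger roots are chosen, then $\sum_tq_t\ge n-4\nu\ge k-\nu$. Switching the roots one at a time, we can arrange that
\[
 \Big|\sum_{t=1}^{n'}q_t-(k-\nu)\Big|\le1 .
\]
The observations are $2\nu$ zeros, followed by $\omega_t(2\xi_t-1)$, $t=1,\ldots,n'$, where the $\xi_t$ are independent Bernoulli$(q_t)$ variables. Each of the random observations has variance $4\omega_t^2v_t=4h$.

Let $\eta_t$ be the decision on the $t$th random observation. The total reward is
\[
 \sum_{t=1}^{n'}\omega_t\xi_t-Q(\eta),\qquad Q(\eta):=\sum_{t=1}^{n'}\omega_t|\eta_t-\xi_t|.
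\]
The first sum does not depend on the decisions, so it remains to compare the expected costs $\bE Q$.

\smallskip\noindent
$2^0$. By adjusting the number of accepted zeros, the prophet can accept any number of random observations between $k-2\nu$ and $k$. Let $Z:=\sum_t\xi_t-(k-\nu)$, so that $\bE Z^2\le\nu$. The prophet needs $\eta_t\ne\xi_t$ for only $(|Z|-\nu)_+\le Z^2/(4\nu)$ indices, and each costs at most one. His expected cost is therefore at most $1/4$.

\smallskip\noindent
$3^0$. Let $\phi$ be the even function with $\phi(0)=0$ and
\[
 \phi'(y)=\gamma D(y)\ \text{ for }|y|\le\gamma,\qquad\phi'(y)={\rm sign}(y)\ \text{ for }|y|>\gamma.
\]
By \eqref{eq:gamma} and $D'(\gamma)=0$, the function $\phi$ is convex, non--negative, $1$--Lipschitz and twice continuously differentiable. Its second derivative is Lipschitz and vanishes outside $[-\gamma,\gamma]$. Moreover
\begin{equation}\label{eq:ode}
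 \phi''(y)+y\phi'(y)=\max\{\gamma,|y|\}\ge\gamma,\qquad\forall y.
\end{equation}

Consider any sequential rule that accepts exactly $k$ observations. Let $\sF_t$ be generated by the external randomization and $\xi_1,\ldots,\xi_t$, and put $z_t:=\sum_{i>t}(\eta_i-q_i)$. The sum $\sum_{i>t}\eta_i$ is the remaining budget, so $z_t$ is $\sF_t$--measurable. Also $z_{n'}=0$ and $z_t=z_{t-1}-(\eta_t-q_t)$.

Let $\epsilon:=\sqrt{1+h}-1\le h/2$, so that $\omega_t=(1+\epsilon)\omega_{t-1}$. With $y:=\omega_{t-1}z_{t-1}$, the Lipschitz property gives
\[
 \phi(\omega_tz_t)+\omega_t|\eta_t-\xi_t|\ge\phi\big((1+\epsilon)y-\omega_t(\xi_t-q_t)\big).
\]
The variable $\omega_t(\xi_t-q_t)$ is independent of $\sF_{t-1}$. It has mean zero, variance $h$, and third absolute moment at most $h\omega_t$. By Taylor's formula,
\begin{align*}
 \bE\big[\phi(\omega_tz_t)+\omega_t|\eta_t-\xi_t|\;\big|\;\sF_{t-1}\big]
 &\ge\phi((1+\epsilon)y)+\tfrac h2\,\phi''((1+\epsilon)y)-Ch\omega_t\\
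 &\ge\phi(y)+\epsilon\big[y\phi'(y)+\phi''(y)\big]-C\epsilon^2-Ch\omega_t\\
 &\ge\phi(y)+\gamma\epsilon-Ch\omega_t .
\end{align*}
The second line uses convexity, $h/2\ge\epsilon$, and $\phi''((1+\epsilon)y)\ge\phi''(y)-C\epsilon$. The last of these follows from the Lipschitz property of $\phi''$ when $|y|\le\gamma$, and is trivial otherwise. The third line uses \eqref{eq:ode} and $\epsilon^2\le h^2\le h\omega_t$.

Take expectations and sum over $t$. Since $\phi\ge0$ and $\phi(\omega_{n'}z_{n'})=0$,
\[
 \bE Q(\eta)\ge\gamma n'\epsilon-Ch\sum_{t=1}^{n'}\omega_t .
\]
Here $n'\epsilon\ge n'\ln(1+\epsilon)=\frac12\ln\nu$, and $h\sum_t\omega_t\le h(1+\epsilon)/\epsilon=(2+\epsilon)(1+\epsilon)\le3$. Together with step $2^0$, this shows that the regret is at least $\frac\gamma2\ln\nu-C$.

\smallskip\noindent
$4^0$. Add $1$ to every observation. This makes them non--negative, and does not change the regret because exactly $k$ of them are accepted. Then multiply all observations by $\sigma/(2\sqrt h)$. The resulting distribution $F^{(n)}$ belongs to $\cF_\sigma$, and by \eqref{eq:h},
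\[
 \frac{\cA_n^2(g_k;F^{(n)})}{n\sigma^2}\ge\frac{\big(\frac\gamma2\ln\nu-C\big)_+^2}{4(\ln\nu+1)}\ge\frac{\gamma^2}{16}\ln\nu-C .
\]
Since $\nu\ge m'/40$, statement (ii) follows. \qed

\begin{thebibliography}{99}\small
\bibitem[Acciaio et~al.(2020)]{ABZ} Acciaio, B., Backhoff-Veraguas, J. and Zalashko, A. (2020). Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. {\em Stochastic Process. Appl.} {\bf 130}, 2918--2953.

\bibitem[Alaei(2014)]{Alaei} Alaei, S. (2014). Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. {\em SIAM J. Comput.} {\bf 43}, 930--972.

\bibitem[Arlotto and Gurvich(2019)]{AG} Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. {\em Stochastic Systems} {\bf 9}, 231--260.

\bibitem[Backhoff et~al.(2017)]{BBLZ} Backhoff, J., Beiglb\"ock, M., Lin, Y. and Zalashko, A. (2017). Causal transport in discrete time and applications. {\em SIAM J. Optim.} {\bf 27}, 2528--2562.

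\bibitem[Besbes et~al.(2022)]{BKK} Besbes, O., Kanoria, Y. and Kumar, A. (2022). Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

\bibitem[Davis(1976)]{Davis} Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. {\em Duke Math. J.} {\bf 43}, 697--704.

\bibitem[Develin et~al.(2005)]{DSS} Develin, M., Santos, F. and Sturmfels, B. (2005). On the rank of a tropical matrix. In {\em Combinatorial and Computational Geometry}, MSRI Publ. {\bf 52}, 213--242.

\bibitem[Gallego and van Ryzin(1994)]{GvR} Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. {\em Management Sci.} {\bf 40}, 999--1020.

\bibitem[Goldenshluger et~al.(2024)]{GMZ} Goldenshluger, A., Malinovsky, Y. and Zeevi, A. (2024). Optimal single threshold stopping rules and sharp prophet inequalities. arXiv:2404.12949.

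\bibitem[Harvey et~al.(2020)]{HLPR} Harvey, N.~J.~A., Liaw, C., Perkins, E. and Randhawa, S. (2020). Optimal anytime regret for two experts. In {\em Proc. 61st IEEE Symposium on Foundations of Computer Science}.

\bibitem[Hill and Kertz(1981)]{HK} Hill, T.~P. and Kertz, R.~P. (1981). Additive comparisons of stop rule and supremum expectations of uniformly bounded independent random variables. {\em Proc. Amer. Math. Soc.} {\bf 83}, 582--585.

\bibitem[Jiang et~al.(2020)]{JLZ} Jiang, J., Li, X. and Zhang, J. (2020). Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961.

\bibitem[Jiang et~al.(2022)]{JMZ} Jiang, J., Ma, W. and Zhang, J. (2022). Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In {\em Proc. ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Kennedy and Kertz(1997)]{KK} Kennedy, D.~P. and Kertz, R.~P. (1997). A prophet inequality for independent random variables with finite variances. {\em J. Appl. Probab.} {\bf 34}, 945--958.

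\bibitem[Kleiner(2026)]{Kleiner} Kleiner, I. (2026). Exact finite-horizon difference prophet inequalities for randomized single-threshold rules. arXiv:2611.38122.

\bibitem[Krengel and Sucheston(1978)]{KS} Krengel, U. and Sucheston, L. (1978). On semiamarts, amarts, and processes with finite value. In {\em Probability on Banach Spaces}, Dekker, New York, 197--266.

\bibitem[Kushilevitz and Nisan(1997)]{KN} Kushilevitz, E. and Nisan, N. (1997). {\em Communication Complexity}. Cambridge University Press.

\bibitem[Madow(1949)]{Madow} Madow, W.~G. (1949). On the theory of systematic sampling, II. {\em Ann. Math. Statist.} {\bf 20}, 333--354.

\bibitem[Marton(1986)]{Marton} Marton, K. (1986). A simple proof of the blowing-up lemma. {\em IEEE Trans. Inform. Theory} {\bf 32}, 445--446.

\bibitem[Massey(1990)]{Massey} Massey, J.~L. (1990). Causality, feedback and directed information. In {\em Proc. International Symposium on Information Theory and its Applications}, 303--305.

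\bibitem[Raghavendra and Tan(2012)]{RT} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In {\em Proc. ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Rubinstein(2016)]{Rubinstein} Rubinstein, A. (2016). Beyond matroids: secretary problem and prophet inequality with general constraints. In {\em Proc. 48th ACM Symposium on Theory of Computing}.

\bibitem[Russo and Zou(2016)]{RZ} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In {\em Proc. 19th International Conference on Artificial Intelligence and Statistics}.

\bibitem[Zhang(2026)]{Zhang} Zhang, H. (2026). Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880.
\end{thebibliography}
\end{document}
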